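# Underwater Doppler Self-calibration without Constant-attitude Segments: Exact Global Observability under Switched or Generic Motion

Claude

*Autonomous unpublished manuscript*

An Inertial Measurement Unit (IMU) and a Doppler Velocity Log (DVL) can calibrate each other if the vehicle moves suitably. The sufficient condition of Pan and Wu requires constant-attitude and turning segments, and is derived from approximate equations. This paper treats the exact noise-free equations on the rotating ellipsoid, with normal gravity, constant sensor parameters and unknown initial position. We give explicit conditions, involving finitely many thrust or steering changes and rotation about two axes, under which attitude, velocity, inertial biases, DVL gain, lever arm, latitude and depth are globally observable. For every smooth attitude history and generic velocity, we find all ambiguities of a three-axis DVL: longitude, and lever arm shifts that stay parallel to the angular rate. If the rotation is generic too, one beam determines everything except longitude and the lever arm along that beam. A counterexample shows that the earlier condition is not sufficient for the exact equations.

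**1. INTRODUCTION.** A submerged vehicle has no satellite signal and commonly navigates by combining an IMU with a DVL. The result depends on the scale and mounting of the DVL and on the inertial sensor biases, so it matters whether these can be found from the two sensors alone.

Many calibration methods use a further reference, such as acoustic beacons (Kinsey and Whitcomb, 2007), a gyrocompass (Troni and Whitcomb, 2010) or another sensor that supplies the motion (Zhao et al., 2025). Yampolsky and Klein (2026) calibrate the misalignment without a reference by assuming nearly zero sway and heave. Klein and Diamant (2015) study the observable error states of DVL-aided navigation through the Gramian of a linearised model. The global viewpoint, which compares arbitrary solutions of the nonlinear equations, was applied to inertial alignment by Wu et al. (2012). Wu (2014) applied it to odometer calibration with a lever arm, leaving the biases out of the calibration problem.

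The closest work is Pan and Wu (2015). Their Theorem 1 asks for constant-attitude segments with linearly independent specific force rates (Type-I), and for turning segments on which certain vectors are non-coplanar (Type-II). It concludes that attitude, velocity, biases, DVL scale factor and misalignment are observable. The lever arm is omitted, position is regarded as unobservable, and the derivation drops terms containing the Earth rate and the gyroscope bias.

We keep every term and assume no bound on the biases. Theorem 1 replaces both segment types by conditions on switching instants and rotation axes, and also recovers the lever arm, latitude and depth. Theorem 2 shows that, for generic velocity, the conclusion of Pan and Wu holds along *every* smooth attitude history. It also gives the necessary and sufficient condition for the lever arm in that setting. Theorem 3 needs only one beam when rotation and velocity are both generic. Proposition 1 shows that exceptional motions exist even with Type-I and Type-II segments.

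Two ideas are borrowed. Switching an input to separate states is classical (Hermann and Krener, 1977), and Pan and Wu mention excitation at segment ends with reference to Tang et al. (2009). Sussmann (1979) proved that generic inputs of an analytic system separate all states that any input separates. His theorem does not identify those states, which is the task here.

Section 2 formulates the system, analyses its observability and derives an ideal observer. Section 3 checks the explicit conditions on two manoeuvres, and Section 4 concludes. Three lemmas are proved in the Appendix.

## 2. EXACT SYSTEM AND STATE OBSERVABILITY

2.1. *System Formulation.* We work in the Earth frame. Let $r$ be the IMU position, $R=\mathbf C_b^e$ the attitude and $\Omega\neq0$ the Earth rate vector. The vehicle stays in an open shell $\mathcal D=\{h_1<h<h_2\}$ around the reference ellipsoid. Gravity has the usual normal form

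$$g(r)=-g_0(L,h)\,n(r),\tag{1}$$

where $L$ is latitude, $h$ is height and $n$ is the upward unit normal. On a neighbourhood of the closed shell, $h$, $n$ and $g_0$ are smooth functions of position, with $g_0>0$ and $\partial g_0/\partial h<0$. Write $G=Dg$ for the gravity gradient. By Lemma 1, $g$ is injective and there is a constant $\kappa$ such that

$$\|G(r)-G(r')\|\le\kappa\,|g(r)-g(r')|\qquad(r,r'\in\mathcal D).\tag{2}$$

For a spherical Earth with inverse-square gravity, $\kappa$ can be taken as about $10^{-6}\ \mathrm m^{-1}$.

Let $u$ and $\omega$ be the velocity and angular rate relative to the Earth, in body axes. Put

$$a=R^T\Omega,\qquad \gamma=R^Tg(r),\qquad w=\omega+a.$$

With gyroscope and accelerometer outputs $\omega_{ib}^b$ and $f^b$, and constant biases $b_g$ and $b_a$, the navigation equations (Groves, 2008) are

$$\dot R=R(\omega\times),\quad w=\omega_{ib}^b-b_g,\quad \dot u=f^b-b_a-(w+a)\times u+\gamma,\quad \dot r=Ru.\tag{3}$$

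The DVL output is

$$y=K(u+\omega\times l),\tag{4}$$

where the lever arm $l$ and the gain matrix $K$ are constant. A three-axis DVL has an invertible $3\times3$ gain, and a single beam has a non-zero $1\times3$ gain. Away from the poles, the system of Pan and Wu is the case where $l=0$ is known and $K=k\mathbf C_b^d$, with scale factor $k>0$ and misalignment $\mathbf C_b^d$.

The signals $u$ and $\omega$ are continuous and piecewise $C^1$ on $[0,T]$. A *rival* is any solution of Equations (3)–(4) in $\mathcal D$ with the same IMU and DVL outputs as the true solution. Its quantities carry hats.

Rotating $R$ and $r$ about the polar axis changes only the longitude and always gives a rival. We call the system *observable up to longitude* if every rival, after one such rotation, has the true $R,u,r,b_g,b_a$ and $K$ throughout $[0,T]$. This determines the local-level attitude and velocity, the latitude and the depth. The lever arm will be mentioned separately.

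2.2. *Error Equations.* For a given rival define

$$\beta=b_g-\hat b_g,\quad \delta=b_a-\hat b_a,\quad \alpha=\hat a-a,\quad x=\hat u-u,\quad \eta=\hat\gamma-\gamma.$$

Then $\hat w=w+\beta$ and $\hat\omega=\omega+\beta-\alpha$. Since $\dot a=-w\times a=-\omega\times a$, subtraction gives the exact relations

$$\dot\alpha=-w\times\alpha-\beta\times\hat a,\tag{5}$$

$$\dot x=\delta+\eta-(w+\beta+\hat a)\times x-(\alpha+\beta)\times u,\tag{6}$$

$$\hat K\big(u+x+(\omega+\beta-\alpha)\times\hat l\,\big)=K(u+\omega\times l).\tag{7}$$

The analysis rests on the fact that these errors are one order smoother than the motion. Suppose that $u$ and $\omega$ are $C^{m-1}$ on an interval, with $m\ge1$. Then $R,r,a$ are $C^m$ there. So is $\hat R$, because $\dot{\hat R}=\hat R(\hat w\times)-(\Omega\times)\hat R$. Equation (6) and $\dot{\hat r}=\hat R(u+x)$ show by induction that $x$ and $\hat r$ are $C^m$. Hence $\alpha$ and $\eta$ are $C^m$ too.

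Write $F\simeq0$ when $F$ is $C^m$ on the interval. Equation (7) gives

$$\hat K(u+\omega\times\hat l)-K(u+\omega\times l)\simeq0.\tag{8}$$

If $\hat K=K$ and $\hat l=l$, Equation (7) becomes

$$K\big(x-(\alpha-\beta)\times l\big)=0.\tag{9}$$

Differentiating it and inserting Equations (5)–(6), we obtain

$$K\big[(\alpha+\beta)\times u+\omega\times x-(\omega\times\alpha)\times l\big]\simeq0.\tag{10}$$

The following two steps will finish each argument.

*Step I.* Suppose that $\beta=0$ and that $\alpha$ vanishes at one instant. By Equation (5), $\alpha=0$ on $[0,T]$. Thus $\hat\omega=\omega$, and $\hat RR^T$ is a constant rotation fixing $\Omega$. After a change of longitude, $\hat R=R$.

*Step II.* Suppose in addition that $x=0$ on an interval. There Equation (6) reads $R\delta=g(r)-g(\hat r)$. Differentiation and Equation (2) give

$$\omega\times\delta=Nu,\qquad N=R^T\big(G(r)-G(\hat r)\big)R,\qquad \|N\|\le\kappa|\delta|.\tag{11}$$

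If $\delta=0$, injectivity of $g$ gives $\hat r=r$ on the interval. The two solutions then have equal biases and equal states at one instant, so they coincide on $[0,T]$ by uniqueness for Equation (3).

2.3. *Observability under Switched Motion.* Call $t_i\in(0,T)$ a *switching* of order $m\ge1$ if $u$ and $\omega$ are $C^{m-1}$ near $t_i$, are $C^m$ on each side up to $t_i$, and their $m$-th derivatives jump by $(j_i,q_i)\ne0$. A step in thrust or torque has order one, and a step passed through a first-order actuator has order two. The vehicle may be turning in any way at that moment.

Let $K$ be invertible. Take finitely many switchings, possibly of different orders, and put $s_i=j_i+q_i\times l$. Let $(\hat K,\hat l)$ range over any admissible set that contains $(K,l)$.

The $m$-th derivative of a $C^m$ function has no jump, so Equation (8) yields

$$\hat K(j_i+q_i\times\hat l)=Ks_i\quad\text{for all }i.\tag{12}$$

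Our first condition is:

**(A)** The only admissible solution of Equation (12) is $(\hat K,\hat l)=(K,l)$.

Under (A), Equation (9) gives $x=(\alpha-\beta)\times l$. Substitute this in Equation (10) and use the identity

$$\omega\times(\alpha\times l)-(\omega\times\alpha)\times l=\alpha\times(\omega\times l).$$

Taking jumps then gives

$$\alpha(t_i)\times s_i+\beta\times j_i-q_i\times(\beta\times l)=0.\tag{13}$$

To link the values $\alpha(t_i)$, fix any $t_0\in[0,T]$. Let $A(t)$ be the true attitude change in inertial space, defined by $\dot A=A(w\times)$ and $A(t_0)=I$. Equation (5) gives

$$\frac{d}{dt}(A\alpha)=-A(\beta\times\hat a).$$

Every rival has $|\hat a|=|\Omega|$, however large its errors. With $\chi=\alpha(t_0)$ and $A_i=A(t_i)$, it follows that

$$|\alpha(t_i)-A_i^T\chi|\le|\Omega|\,|t_i-t_0|\,|\beta|.\tag{14}$$

Define the linear maps

$$F_i(\beta,\chi)=(A_i^T\chi)\times s_i+\beta\times j_i-q_i\times(\beta\times l).$$

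Our second condition is:

**(B)** For each non-zero $(\beta,\chi)\in\mathbb R^6$, some $i$ satisfies $|F_i(\beta,\chi)|>|\Omega|\,|t_i-t_0|\,|s_i|\,|\beta|$.

Equations (13)–(14) give the opposite weak inequality for every $i$. Hence (B) forces $\beta=\chi=0$. Step I applies, and $x=(\alpha-\beta)\times l=0$ on $[0,T]$. Equation (11) and its jumps now give

$$|\omega\times\delta|\le\kappa|u||\delta|,\qquad |q_i\times\delta|\le\kappa|j_i||\delta|.$$

Our last condition is:

**(C)** No unit vector $e$ satisfies both $|\omega(t)\times e|\le\kappa|u(t)|$ for all $t$ and $|q_i\times e|\le\kappa|j_i|$ for all $i$.

This forces $\delta=0$, and Step II completes the proof of the following result.

*Theorem 1 (Switched Motion)*: Let $K$ be invertible, and let the trajectory have switchings satisfying (A), (B) and (C). Among rivals with admissible DVL parameters, the system is observable up to longitude and the lever arm is uniquely determined.

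*Remark 1*: For the model of Pan and Wu, (A) holds if two of the $j_i$ are independent, since two such vectors fix a positive scale and a rotation. For unrestricted $K$ and $l$, it holds if the $(j_i,q_i)$ span $\mathbb R^6$. Condition (B) asks a matrix with six columns to have full rank, with a margin set by the Earth's rotation during the manoeuvre. Condition (C) holds if $\omega$ takes two perpendicular directions, each at a rate above $\sqrt2\,\kappa|u|$. None of the conditions changes when a pair $(j_i,q_i)$ is multiplied by a non-zero number.

2.4. *Observability under Generic Motion.* Fix a smooth trajectory and a closed window $J\subset[0,T]$ of positive length. Keep the parameters, $R(0)$ and $r(0)$ fixed. Add to $u$, or to $(u,\omega)$, a perturbation that vanishes outside $J$ and leaves the vehicle in $\mathcal D$. A conclusion holds *generically* if it holds in both of these senses:

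1. It holds for a residual set of $C^\infty$ perturbations, that is, on a countable intersection of open dense sets. In particular, it holds for some arbitrarily small smooth perturbations.
2. It holds almost surely for the perturbation $\psi Z$, on the event that the vehicle stays in $\mathcal D$. Here $\psi\not\equiv0$ is a smooth cut-off supported in $J$, and $Z$ is a standard vector Brownian motion integrated one or more times.

Call a $C^{m-1}$ signal $z$ *rough* on an open interval if the only $C^m$ matrix function $B$ with $Bz\simeq0$ is $B=0$. By Lemmas 2 and 3, it suffices to prove the next two theorems when the perturbed signal is rough on some interval $I$, with $m\ge2$.

First let $R(t)$ be any smooth attitude history, let $K$ be invertible, and let $u$ be rough on $I$. Rivals may have any $\hat K$ and $\hat l$. Equation (8) gives $(\hat K-K)u\simeq0$, so $\hat K=K$. By Equation (7),

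$$x=\omega\times(l-\hat l)+(\alpha-\beta)\times\hat l.\tag{15}$$

Since $w$ is smooth, so are $\hat R$, $\alpha$ and $x$. Equation (6) gives $(\alpha+\beta)\times u\simeq0$. On $I$ we therefore have

$$\alpha=-\beta,\qquad \hat\omega=\omega+2\beta.$$

Equation (6) then also shows that $\eta$ is smooth on $I$.

To eliminate $\beta$, express the derivatives of gravity in body axes:

$$\Gamma=R^TG(r)R,\qquad H(z)=R^T\big(DG(r)[Rz]\big)R.$$

These and their hatted versions are $C^m$. Symmetry of second derivatives gives $H(z)z'=H(z')z$. Moreover,

$$\dot\gamma=-\omega\times\gamma+\Gamma u,\qquad \dot\Gamma=\Gamma(\omega\times)-(\omega\times)\Gamma+H(u).\tag{16}$$

Subtract the first of these from its hatted version:

$$\dot\eta+\omega\times\eta=(\hat\Gamma-\Gamma)u+\hat\Gamma x-2\beta\times\hat\gamma.\tag{17}$$

The left side is smooth, so roughness gives $\hat\Gamma=\Gamma$ on $I$. Subtracting the two versions of the second equation in (16) now gives

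$$0=2\Gamma(\beta\times)-2(\beta\times)\Gamma+(\hat H-H)(u)+\hat H(x).$$

By roughness again,

$$\hat H=H,\qquad H(x)=2(\beta\times)\Gamma-2\Gamma(\beta\times).\tag{18}$$

Equation (17) also shows that $\Gamma x-2\beta\times\hat\gamma$ is smooth. Differentiating it with Equation (16) and using $H(u)x=H(x)u$, we find

$$\big(H(x)-2(\beta\times)\Gamma\big)u\simeq0.$$

Hence $H(x)=2(\beta\times)\Gamma$. Comparison with Equation (18) leaves $\Gamma(\beta\times)=0$. As $\Gamma$ is invertible by Lemma 1, $\beta=0$ and so $\alpha=0$ on $I$.

By Step I we may take $\hat R=R$. The equalities $\hat\Gamma=\Gamma$ and $\hat H=H$ say that $G$ and $DG$ agree at $r$ and $\hat r$. Lemma 1 gives $\hat r=r$ on $I$. Thus $x=\eta=0$ there, and $\delta=0$ by Equation (6). Step II extends the agreement to $[0,T]$, where Equation (15) becomes $\omega\times(\hat l-l)=0$. Conversely, any such change of lever arm leaves Equation (4) unchanged. We have proved:

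*Theorem 2 (Every Attitude History)*: Let $K$ be invertible and let $R(t)$ be any smooth attitude history. For generic $u$, the system is observable up to longitude, and the lever arms of the rivals are exactly

$$\{\,l+\lambda:\ \omega(t)\times\lambda=0\text{ for all }t\in[0,T]\,\}.$$

In particular, for generic $u$ the lever arm is observable if and only if $\omega$ takes two linearly independent values.

Next let the six-vector $(u,\omega)$ be rough on $I$, and let $K$ be any non-zero matrix with three columns. Equation (8) gives $\hat K=K$ and $K(q\times(\hat l-l))=0$ for every vector $q$. The latter says that $\hat l-l$ is parallel to every non-zero row of $K$. Such a shift never affects the output, so we may replace $\hat l$ by $l$.

Let $c^T$ be a non-zero row of $K$. The coefficients of $u$ and $\omega$ in Equation (10) vanish on $I$:

$$c\times(\alpha+\beta)=0,\qquad c^T\big[q\times x-(q\times\alpha)\times l\big]=0\quad\text{for all }q.\tag{19}$$

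Differentiating the first identity with Equation (5) gives $c\times(\omega\times\alpha)\simeq0$. Thus $c\times(q\times\alpha)=0$ for all $q$. If $\alpha$ were non-zero, the vectors $q\times\alpha$ would fill a plane and could not all be parallel to $c$. Hence $\alpha=0$ on $I$.

Equation (5) now gives $\beta\times a=0$. Differentiation and roughness give $\beta\times(q\times a)=0$ for all $q$, and so $\beta=0$ because $a\ne0$. Equations (19) and (9) reduce to $c\times x=0$ and $c^Tx=0$, so $x=0$ on $I$. Steps I and II apply, and roughness in Equation (11) gives $\delta=0$. This proves:

*Theorem 3 (One Beam)*: Let $K\neq0$. For generic $(u,\omega)$, the system is observable up to longitude. If $K$ has rank one, the only further ambiguity is the lever arm component along its row direction. If $K$ has rank at least two, there is no further ambiguity.

*Remark 2*: Theorems 2 and 3 leave only ambiguities that are present for every motion in the class considered. They concern uniqueness for exact data and give no accuracy guarantee. In particular, the proof of Theorem 2 uses spatial derivatives of gravity, whose effect is very small in practice.

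2.5. *Insufficiency of Type-I and Type-II Segments.* Take the model of Pan and Wu. In our notation, their Type-II condition concerns the vectors

$$\omega_{ib}^b\times u+\dot u-f^b=\gamma-b_a+(b_g-a)\times u.\tag{20}$$

Fix $\rho>0$ with $\rho\ne1$, and fix $\beta\neq0$. We construct a motion having a rival with $\hat k=k/\rho$, $\hat b_g=b_g-\beta$, and the true misalignment and accelerometer bias.

Prescribe a smooth local-level attitude $\mathbf C_b^n(t)$, so that $R=\mathbf C_n^e(r)\mathbf C_b^n(t)$. Put

$$v=Ru,\qquad Q=\hat RR^T,\qquad \nu=R\beta+\Omega-Q^T\Omega.$$

Equality of the DVL outputs means $\hat v=\rho Qv$. In the Earth frame the velocity equation is $\dot v=R(f^b-b_a)-2\Omega\times v+g(r)$. Substitution shows that both IMU outputs also agree precisely when

$$\begin{gathered}\dot Q=Q(\nu\times),\qquad \dot r=v,\qquad \dot{\hat r}=\rho Qv,\\ (\rho-1)\dot v=Q^Tg(\hat r)-g(r)+\big(2\Omega-\rho\nu-2\rho Q^T\Omega\big)\times v.\end{gathered}\tag{21}$$

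Solve this system from $Q=I$, $v=0$ and $\hat r=r$, at a non-polar point. Its right side is locally bounded independently of $\mathbf C_b^n$. The solution therefore exists on an interval independent of that choice, with $Q-I=O(t)$, $\dot v=O(t)$ and $v=O(t^2)$ uniformly.

Where $\mathbf C_b^n$ is constant, $\dot R=O(|v|)$. Differentiating Equation (21) there gives $(\rho-1)\ddot v=-(R\beta)\times g(r)+O(t)$. Consequently

$$\dot f^b=-\frac{\beta\times\gamma}{\rho-1}+O(t).\tag{22}$$

Now set $\mathbf C_b^n(t)=\bar C(t/\tau)$ on $[0,\tau]$, where $\bar C$ is smooth and constant on the first and last thirds of $[0,1]$. Choose these two attitudes so that $\beta$ and the corresponding body-frame gravity vectors $\gamma_1,\gamma_2$ are linearly independent. Then $\beta\times\gamma_1$ and $\beta\times\gamma_2$ are independent. In the middle third, let the gravity direction pass through four non-coplanar points of the unit sphere.

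For small $\tau$, Equation (22) gives the Type-I condition. Equation (20), with $u=O(\tau^2)$, gives the Type-II condition. Hence:

*Proposition 1*: For every positive $\rho\ne1$ and every $\beta\ne0$, there is a smooth trajectory on some interval $[0,\tau]$ that satisfies the hypotheses of Theorem 1 of Pan and Wu (2015) and has a rival with $\hat k=k/\rho$ and $\hat b_g=b_g-\beta$. The rival has the true initial attitude, velocity and position.

*Remark 3*: A gyroscope bias error makes the computed gravity direction drift, and this can imitate a scale error while the acceleration changes. The earlier derivation omits this effect. Proposition 1 also shows that "generic" cannot be replaced by "every" in Theorem 2.

2.6. *Derived Ideal Observer.* The jumps used in Theorem 1 are measured quantities. By Equation (3), $j_i$ is the jump of $(f^b)^{(m-1)}$ and $q_i$ is the jump of $(\omega_{ib}^b)^{(m)}$. Let $Y_i$ be the jump of $y^{(m)}$, and put $M=K^{-1}$. Then

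$$MY_i-q_i\times l=j_i.\tag{23}$$

This equation is linear in $(M,l)$ and contains no bias, attitude or Earth parameter. It gives the following observer for the DVL parameters:

1) Read $(Y_i,j_i,q_i)$ from the sensor records.

2) Solve Equation (23) for $M$ and $l$. The solution is unique if the $(j_i,q_i)$ span $\mathbb R^6$. In the model of Pan and Wu, two independent $j_i$ suffice: $k=|Y_i|/|j_i|$, and the two vector pairs give the misalignment (Black, 1964).

**3. NUMERICAL EXAMPLES.** We check Theorem 1 on two manoeuvres by direct calculation; no simulation is involved. The body axes $e_1,e_2,e_3$ point forward, upward and rightward, and $|\Omega|=7.292\times10^{-5}$ rad/s.

The first example uses the model of Pan and Wu. The vehicle visits three inertial attitudes: a reference one, one yawed from it by $\theta$, and one rolled from it by $\theta$. At each it makes a switching with $j=e_1$ and a switching with $j=e_2$. Condition (A) holds. So does (C), provided the motion includes a pure yaw and a pure roll at rates above $\sqrt2\,\kappa|u|$.

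Take $t_0=T/2$, and let $A_1,A_2,A_3$ now denote the three attitudes. Since $|z\times e_1|^2+|z\times e_2|^2\ge|z|^2$,

$$\sum_i|F_i|^2\ge\sum_{p=1}^3|A_p\beta+\chi|^2\ge\frac13\sum_{p<p'}|(A_p-A_{p'})\beta|^2\ge\frac43\sin^2\frac\theta2\;|\beta|^2.$$

The first bound settles the case $\beta=0$. The squares of the right sides in (B) sum to at most $\frac32|\Omega|^2T^2|\beta|^2$. Thus (B) holds if

$$\sin\frac\theta2>\frac{3}{2\sqrt2}\,|\Omega|\,T.$$

For $T=300$ s the right side is below $0.0233$, so $\theta=3^\circ$ suffices.

The second example is a single-thruster vehicle whose IMU velocity always lies along $e_1$. The unknown lever arm has true value $l=(1,-1,0)^T$ m. Admissible gains have positive scale and a misalignment of less than $90^\circ$ from nominal. There are three switchings, in thrust, yaw and pitch:

$$(j_i,q_i)=(e_1,0),\quad(0,e_2),\quad(0,e_3).$$

Then $s_1=e_1$, $s_2=-e_3$ and $s_3=e_1+e_2$. Condition (C) holds for any $\kappa$, because $j_2=j_3=0$.

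For (A), put $S=\hat K^{-1}K$. The first switching gives $Se_1=e_1$, so $S$ is a rotation about $e_1$ by less than $180^\circ$. The second gives $-Se_3=e_2\times\hat l$, which is perpendicular to $e_2$. The angle is therefore zero. The last two switchings then give $\hat l=l$.

For (B), first replace each $A_i$ by $I$. The resulting maps are

$$\begin{aligned}F_1^0&=(0,\ \chi_3+\beta_3,\ -\chi_2-\beta_2),\\ F_2^0&=(\beta_1+\beta_2-\chi_2,\ \chi_1,\ \beta_3),\\ F_3^0&=(\beta_3-\chi_3,\ \chi_3-\beta_3,\ \chi_1-\chi_2).\end{aligned}$$

The entries containing $\beta_3$ or $\chi_3$ have squared sum at least $2(\beta_3^2+\chi_3^2)$. Up to sign, the others are

$$z_1=\chi_1,\quad z_2=\chi_1-\chi_2,\quad z_3=\chi_2+\beta_2,\quad z_4=\beta_1+\beta_2-\chi_2.$$

Inverting these relations gives

$$\chi_1=z_1,\quad\chi_2=z_1-z_2,\quad\beta_2=z_3-z_1+z_2,\quad\beta_1=z_4-z_3+2z_1-2z_2.$$

The squared coefficients sum to 16, so $\sum|F_i^0|^2\ge(|\beta|^2+|\chi|^2)/16$.

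If $A_i$ is a rotation by $\theta_i$, then $|F_i-F_i^0|\le\theta_i|s_i||\chi|$. As $\sum|s_i|^2=4$, Condition (B) holds whenever

$$\theta_i+|\Omega|\,|t_i-t_0|<\tfrac18\quad\text{for all }i.$$

It suffices that each switching occurs within 60 s of $t_0$, at an Earth-relative attitude within $6^\circ$ of $R(t_0)$. The left side is then below $0.114$.

These three switchings determine everything but longitude. This includes the DVL roll angle, which Pan and Wu found to be unobservable for purely forward motion with zero lever arm.

**4. CONCLUSIONS.** In the exact noise-free IMU/DVL model with normal gravity, the difference between two solutions is smoother than the motion itself. Under Conditions (A)–(C), this allows finitely many switchings to determine all states and parameters except longitude, without a constant-attitude segment. With a three-axis DVL and generic velocity, any smooth attitude history suffices, except that the lever arm needs two rotation axes. With generic rotation as well, a single beam loses only one lever arm component. The accuracy attainable with noisy, sampled data has not been studied here.

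## APPENDIX

*Lemma 1*: For the gravity model (1), $G$ is invertible, $g$ is injective, and Equation (2) holds for some finite $\kappa$. If $G(r)=G(r')$ and $DG(r)=DG(r')$ for $r,r'\in\mathcal D$, then $r=r'$.

*Proof.* The matrix $Dn$ is symmetric with kernel spanned by $n$. Its other eigenvalues are $1/(R_N+h)>0$ and $1/(R_E+h)>0$, where $R_N,R_E$ are the principal radii of the ellipsoid. In a basis formed by the two principal directions and $n$, the matrix

$$G=-g_0\,Dn-n(\nabla g_0)^T$$

is triangular. Its diagonal entries are $-g_0/(R_N+h)$, $-g_0/(R_E+h)$ and $-\partial g_0/\partial h$. So $G$ is invertible and has exactly one positive eigenvalue, which is simple and has eigenvector $n$.

The direction of $g$ fixes $n$, and hence the foot point on the ellipsoid. Its magnitude then fixes $h$. Thus $g$ is injective on the closed shell. By compactness and the inverse function theorem, its inverse is Lipschitz on the image. Since $G$ is Lipschitz, Equation (2) follows.

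Suppose that $G$ and $DG$ agree at $r$ and $r'$. Then $n(r')=\epsilon n(r)$ with $\epsilon=\pm1$. A unit eigenvector of a simple eigenvalue is locally a smooth function of the matrix, so the chain rule gives $Dn(r')=\epsilon Dn(r)$. Both matrices are non-zero and positive semidefinite, so $\epsilon=1$. The foot points therefore agree, and the eigenvalues of $Dn$ show that the heights agree. ∎

For a spherical Earth with $g_0=\mu/|r|^2$, we have $G=\mu^{-1/2}|g|^{3/2}(3nn^T-I)$. As a function of $g$ on the ball $|g|\le\mu/r_{\min}^2$, this has derivative of norm at most $6/r_{\min}$, where $r_{\min}$ is the inner radius of the shell. This gives the value of $\kappa$ quoted in Section 2.1.

*Lemma 2*: Let $m\ge2$, and let $Z$ be an $(m-1)$-fold integral of a standard vector Brownian motion $W$. Almost surely, $Z$ is rough on every open subinterval. Roughness is preserved by adding a smooth function, and by multiplying by a smooth scalar function without zeros.

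*Proof.* We use Lévy's quadratic variation theorem (see Mörters and Peres, 2010), with polarisation for the cross terms. It states that almost surely, on every interval with dyadic endpoints, the sums $\sum\Delta W\Delta W^T$ over dyadic partitions converge to the length of the interval times the identity.

Suppose that $B$ and $BZ$ are $C^m$. Leibniz's rule shows that $BW$ is $C^1$. On a compact dyadic subinterval with mesh $\Delta t$, we thus have $B(t_k)\Delta W_k=O(\Delta t)$, so $\sum|B(t_k)\Delta W_k|^2\to0$. Approximating $B^TB$ uniformly by step functions, Lévy's theorem shows that the same sum tends to $\int\operatorname{tr}(B^TB)\,dt$. Hence $B=0$. The last assertion follows directly from the definition. ∎

*Lemma 3*: Suppose that the conclusion of Theorem 2 or Theorem 3 holds whenever the perturbed signal is rough on some interval, for any $m\ge2$. Then it holds generically.

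*Proof.* The almost sure assertion follows from Lemma 2 on an interval where $\psi\ne0$.

For the residual assertion, label a rival by

$$\big(\hat R(0),\hat r(0),x(0),\hat b_g,\hat b_a,\hat K,\hat l\,\big).$$

The labels allowed by the conclusion form a closed set that does not depend on the perturbation. Exhaust its complement by increasing compact sets $\Theta_p$, and exhaust $\mathcal D$ by increasing closed shells $\mathcal D_p$. Among the $C^1$ perturbations that keep the vehicle in $\mathcal D$, let $\mathcal B_p$ consist of those having a rival with label in $\Theta_p$ and path in $\mathcal D_p$. The conclusion fails only on $\bigcup_p\mathcal B_p$.

Each $\mathcal B_p$ is relatively closed in the $C^1$ norm. Indeed, convergence in this norm gives uniform convergence of the IMU and DVL outputs. By Equation (3) and Grönwall's inequality, the corresponding rivals are uniformly bounded and equicontinuous. A subsequence converges to a rival with label in $\Theta_p$ and path in $\mathcal D_p$.

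Now take a smooth perturbation $\varphi$ and any $m\ge2$. Lemma 2 supplies a $C^{m-1}$ function $\zeta$, compactly supported in the interior of $J$ and rough on a subinterval. For small $\varepsilon\ne0$, the perturbation $\varphi+\varepsilon\zeta$ keeps the vehicle in $\mathcal D$ and lies outside $\mathcal B_p$ by hypothesis. Since $\mathcal B_p$ is closed, this remains true after a sufficiently fine mollification of $\zeta$. So $\varphi$ is a $C^{m-1}$ limit of smooth perturbations outside $\mathcal B_p$, for every $m$.

The smooth perturbations outside $\mathcal B_p$ are therefore open and dense in the $C^\infty$ topology. Their intersection over $p$ is residual, and is dense by Baire's theorem. ∎
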